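\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pos}[1]{[#1]_+}

\title{Formulation-Size Bounds for the Threshold Certificate of
$\Gamma$-Robust Multiple-Choice Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A knapsack constraint with budgeted uncertainty is a union of ordinary knapsack constraints, one per threshold, and the largest of their linear-programming values is a strong upper bound. Existing methods obtain this bound by enumeration or by a search over threshold intervals. We ask whether one small convex program could deliver it instead. With $K$ options and $B$ thresholds, the standard disjunctive formulation copies every option for every threshold and has $O(BK)$ inequalities. We prove that this order is optimal for the convex hull of the threshold relaxations. For $B\le K/\log K$, it is optimal among all relaxations that are at least as strong. These results hold with uncertainty budget one and three options per group, and they extend to conic formulations. A tolerance changes the answer. For integer data, one linear program of size $\widetilde O(K/\varepsilon^2)$ gives a valid bound at most $1+\varepsilon$ times the threshold bound for every nonnegative objective. Some instances require size $\widetilde\Omega(K\min\{K,\varepsilon^{-2/3}\})$, so a polynomial dependence on $1/\varepsilon$ is unavoidable.
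\end{abstract}

\noindent\textbf{Area of review:} Optimization.\\
\textbf{Subject classifications:} Programming, integer: robust multiple-choice knapsack; Programming, linear: extended formulations; Analysis of algorithms: lower bounds.

\section{Introduction}\label{sec:intro}

Under budgeted uncertainty, a robust multiple-choice knapsack problem (MCKP) splits into one nominal problem for each protection threshold \citep{BS03,BS04}. We call the maximum $M$ of their LP values the \emph{threshold certificate}. It exceeds the integer optimum by at most the value range of one group \citep{ShaoA}. Relaxations that treat a whole interval of thresholds at once are cheaper and weaker. \citet{BGK23} strengthen such relaxations with clique inequalities, and \citet{ShaoB} gives a group-envelope bound that is at least as strong. In the latter paper, both bounds reach $M$ only through repeated splitting of the threshold range.

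It is natural to ask whether a better formulation would make the splitting unnecessary. The whole family is described by $O(K)$ numbers, where $K$ counts the options. Each resource coefficient bends only once as the threshold varies, and the group envelopes evaluate a Lagrange multiplier over all $B$ thresholds in nearly linear time. One might therefore expect an LP of nearly linear size whose value is $M$. Such an LP would also be useful inside a larger model, where the objective acting on the robust row is not known in advance.

This paper shows that no such LP exists. The obstruction is that the objective can set the optimal multipliers of different thresholds independently. A formulation that serves every objective must then pay separately for each combination of a threshold and a level of resource use. For a fixed relative tolerance few levels need to be distinguished, and nearly linear size becomes possible.

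There are four contributions. First, we prove that the disjunctive formulation of \citet{Balas98}, of size $O(BK)$, is optimal in the worst case (Theorem~\ref{thm:exact}). Second, we deduce that an exact interval search may need $\Omega(B)$ intervals with any nested family of linear-size relaxations, including the clique LP (Corollary~\ref{cor:search}). Third, we show that an LP with relative tolerance $\varepsilon$ may need size $K\min\{K,\varepsilon^{-2/3}\}$, up to logarithms (Theorem~\ref{thm:tolerance}). Fourth, we construct such an LP of size $K/\varepsilon^2$, up to logarithms (Theorem~\ref{thm:compact}). The notation $\widetilde O$ and $\widetilde\Omega$ hides powers of the logarithms of $K$ and of the largest coefficient. All lower bounds are unconditional.

The model, the certificate, and the Lagrangian function are taken from \citet{ShaoA,ShaoB}. Those papers compute the certificate for a given objective. The subject here is the size of a single relaxation that provides it for all objectives.

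\section{Threshold formulations and prior-art boundary}\label{sec:model}

\subsection{The threshold certificate}

An instance has $n$ groups with option sets $J_i$, resource contributions $a_{ij}$, deviations $d_{ij}\ge0$, and an integer budget $0\le\Gamma\le n$. Put $K:=\sum_i|J_i|$. A \emph{selection} is a binary vector that chooses one option per group. It is robust feasible if $\sum_{i,j}a_{ij}x_{ij}$ is at least the sum of its $\Gamma$ largest deviations. We assume that such a selection exists.

Let $b_0<\cdots<b_{B-1}$ consist of zero and the distinct deviations, and define
\begin{align*}
r_{ij}(\theta)&:=a_{ij}-\pos{d_{ij}-\theta},& r_i^*(\theta)&:=\max_j r_{ij}(\theta),\\
c_{ij}(\theta)&:=r_i^*(\theta)-r_{ij}(\theta),& C(\theta)&:=\sum_i r_i^*(\theta)-\Gamma\theta .
\end{align*}
We call $r_i^*$ the baseline, $c_{ij}\ge0$ the cost, and $C$ the capacity. At every threshold, each group has an option of cost zero. The relaxation at $b_k$ is
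\[
P_k:=\Big\{x\ge0:\ \sum_jx_{ij}=1\ \text{ for all } i,\quad \sum_{i,j}c_{ij}(b_k)x_{ij}\le C(b_k)\Big\}.
\]
It is nonempty exactly for $k\in\mathcal F:=\{k:C(b_k)\ge0\}$. By the Bertsimas--Sim reduction, a selection is robust feasible if and only if it lies in some $P_k$ \citep[Sections 2.1 and 3]{ShaoB}. The \emph{threshold hull} and the certificate are
\[
P:=\operatorname{conv}\bigcup_{k\in\mathcal F}P_k,\qquad M(v):=\max_{x\in P}v^\top x .
\]
For $x\in P_k$ and $\lambda\ge0$, weak duality gives
\begin{equation}\label{eq:dual}
v^\top x\le D(\lambda,b_k):=\lambda C(b_k)+\sum_i\max_j\{v_{ij}-\lambda c_{ij}(b_k)\}.
\end{equation}

\subsection{Formulations and their size}

A \emph{formulation} is a description of a set $R\subseteq\R^K$ of the form
\[
R=\{x:\ \exists z\ \text{ with }\ \Phi_0(x,z)=0\ \text{ and }\ \Phi_e(x,z)\in\mathcal K_e\ \text{ for each block } e\}.
\]
There are finitely many blocks, the maps $\Phi_e$ are affine, and the $\mathcal K_e$ are closed convex cones. The \emph{size} is the sum of the following charges:
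\begin{itemize}
\item $1$ for a linear inequality;
\item $4$ for a second-order cone of any dimension;
\item $q^2$ for a $q\times q$ positive semidefinite constraint;
\item $q^2$ for any other cone in $\R^q$, such as an exponential cone ($q=3$).
\end{itemize}
Variables and equations are free. The size of a linear formulation is thus its number of inequalities.

We call $R$ \emph{$\varepsilon$-certifying} if it contains every robust feasible selection and
\[
\sup_{x\in R}v^\top x\le(1+\varepsilon)M(v)\qquad\text{for all }v\ge0 .
\]
For $\varepsilon=0$ we say \emph{certifying}. A formulation may depend arbitrarily on $(a,d,\Gamma)$, but not on $v$. A certifying formulation need not contain $P$, so it may use any cuts that are valid for the integer problem.

The formulation of \citet{Balas98} describes $P$ by
\begin{equation}\label{eq:balas}
x=\sum_{k\in\mathcal F}x^k,\quad \sum_ky_k=1,\quad x^k\ge0,\quad \sum_jx^k_{ij}=y_k,\quad \sum_{i,j}c_{ij}(b_k)x^k_{ij}\le C(b_k)y_k .
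\end{equation}
It is certifying and has size at most $B(K+1)$.

The root bounds of \citet{ShaoB} can be far from certifying. Take $n\ge2$ binary items of profit $1$, weight $1$, and deviation $n-1$, with capacity $n$ and $\Gamma=1$. The thresholds are $0$ and $n-1$, and both have LP value $1$. However, $D(\lambda,0)\ge\lambda n$ and $D(\lambda,n-1)\ge(1-\lambda)n$. Hence the envelope bound $\inf_\lambda\max_kD(\lambda,b_k)$ is at least $n/2$. By the dominance theorem of that paper, so is the clique bound.

\subsection{Prior-art boundary}

Table~\ref{tab:prior} lists the neighboring results. The closest in aim is that of \citet{CDF20}, who prove that Balas' construction for two general polytopes uses an optimal order of additional variables. Our bound counts constraints, grows with the number of disjuncts, and holds although all disjuncts come from one robust row. We know of no earlier superlinear lower bound for relaxations as strong as $M$, and of no earlier $\varepsilon$-certifying formulation of nearly linear size for this model.

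\begin{table}[t]
\centering\small
\caption{Related work and the question treated here.}\label{tab:prior}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{>{\raggedright\arraybackslash}p{0.29\textwidth}>{\raggedright\arraybackslash}p{0.31\textwidth}>{\raggedright\arraybackslash}p{0.30\textwidth}}
\toprule
Line of work & Known result & Present result\\
\midrule
Strong robust formulations \citep{Ata06,JP21,JOL23} & Convexify the protection term and compare the resulting bounds & Size needed to reach $M$, which convexifies after imposing the capacity\\
Interval bounds \citep{BGK23,ShaoB} & Bound many thresholds together and split when necessary & No nested linear-size relaxations avoid $\Omega(B)$ intervals\\
Unions of polytopes \citep{Balas98,CDF20} & General construction; optimal variable count for two polytopes & Optimal constraint count for the threshold family\\
Knapsack polytopes \citep{Bie08,PV13} & Approximations of, and lower bounds for, the integer hull & The benchmark is the polynomial-size relaxation $P$\\
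\bottomrule
\end{tabular}
\end{table}

Several tools are standard. The exact bound uses fooling sets \citep{Yan91,FKPT13}. Lemma~\ref{lem:fooling} combines the rank bound of \citet{DHS96} with facial arguments for cone lifts \citep{GPT13} and the support argument of \citet{LT12} for semidefinite blocks. The tolerance bound starts from the shifted slack matrix of \citet{BFPS15} and uses the entropy estimate of \citet{IMR14}. The construction uses segment trees and the sorting-network formulation of \citet{Goe15}; see also \citet{KP11}. The new ingredients are the instance family of Section~\ref{sec:family}, the analysis of its shifted slack matrix, and the way the construction shares variables among thresholds.

\section{A family with independent multipliers}\label{sec:family}

Fix $m,N\ge1$ and positive integers $\omega_1,\ldots,\omega_\ell$ with sum $N$, and put $\omega_0:=0$. We use two variants:
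\begin{itemize}
\item the \emph{integral variant} has $N=2^\ell-1$ and $\omega_p=2^{p-1}$ for $p\ge1$;
\item the \emph{fractional variant} has $\ell=1$ and $\omega_1=N$.
\end{itemize}
Let $\Gamma=1$ and $b_k:=2N(\ell+1)k$ for $k=0,\ldots,m$. There are $N$ \emph{shared groups}, each with the options
\[
\text{idle: }(a,d)=(1,0),\qquad \text{used: }(a,d)=(0,0).
\]
For each \emph{stage} $k=0,\ldots,m-1$ and each $p=0,\ldots,\ell$, there is a group $(k,p)$ with the options
\[
\text{early: }(0,0),\qquad \text{active: }(-\omega_p,\,b_k),\qquad \text{late: }(2N,\,b_{k+1}).
\]
The instance has $2N+3m(\ell+1)$ options, and its thresholds are $b_0,\ldots,b_m$.

\begin{lemma}[Stage isolation]\label{lem:stage}
At every threshold $b_h$ the capacity is $N$, an idle option costs $0$, and a used option costs $1$. In group $(k,p)$, the late option costs $0$ if $k<h$, and the early option costs $0$ if $k\ge h$. The active option costs $\omega_p$ if $k=h$ and at least $2N$ otherwise.
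\end{lemma}
\begin{proof}
If $k<h$, the early, active, and late resources are $0$, $-\omega_p$, and $2N$, so the baseline is $2N$. If $k\ge h$, the late resource is at most $2N-2N(\ell+1)<0$, so the baseline is $0$. The active resource is then $-\omega_p-(b_k-b_h)$. These values give the stated costs. Each shared group has baseline $1$, so $C(b_h)=N+2N(\ell+1)h-b_h=N$.
\end{proof}

For $\chi=(\chi_0,\ldots,\chi_{m-1})\in\{0,1\}^m$ and $t\in\{1,\ldots,N\}$, put $\lambda_k:=2-\chi_k$ and define an objective $v^{\chi,t}\ge0$ as follows.
\begin{itemize}
\item The used option of shared group $i$ has value $2$ if $i\le t$, and value $1$ otherwise.
\item The active option of group $(k,p)$ has value $\lambda_k\omega_p$ if $p\ge1$, and value $\chi_k(N-t)$ if $p=0$.
\item All other options have value $0$.
\end{itemize}
The groups with $p\ge1$ make $\lambda_k$ an optimal multiplier at $b_k$. The group with $p=0$ equalizes the LP values of the stages.

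For a stage $k$ and $s\in\{0,\ldots,N\}$, define a point $x^{k,s}$. It uses the shared groups $1,\ldots,s$ and leaves the others idle. It is late in the stages before $k$ and early in those after $k$. In stage $k$, it is active in group $(k,0)$ and in further groups of total weight $N-s$, and early in the rest. In the integral variant, the binary expansion of $N-s$ specifies these groups, and $x^{k,s}$ is a selection. In the fractional variant, group $(k,1)$ is active to the extent $1-s/N$. By Lemma~\ref{lem:stage}, $x^{k,s}\in P_k$ in both cases.

\begin{proposition}[Slack identity]\label{prop:slack}
We have $M(v^{\chi,t})=2N$. The slack $S_{\chi,t}(x):=M(v^{\chi,t})-(v^{\chi,t})^\top x$ satisfies
\begin{equation}\label{eq:slack}
S_{\chi,t}(x^{k,s})=
\begin{cases}
\pos{t-s}&\text{if }\chi_k=1,\\
\pos{s-t}&\text{if }\chi_k=0.
\end{cases}
\end{equation}
\end{proposition}
\begin{proof}
Put $\chi_m:=0$ and $\lambda_m:=2$, and apply \eqref{eq:dual} at $b_h$ with multiplier $\lambda_h\ge1$. Every active option has value at most $2N$, so the groups of stages other than $h$ contribute zero. The shared groups contribute $\chi_ht$, and stage $h$, if present, contributes $\chi_h(N-t)$. Therefore
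\[
D(\lambda_h,b_h)=(2-\chi_h)N+\chi_ht+\chi_h(N-t)=2N .
\]
The value of $x^{k,s}$ is $s+\min\{s,t\}+\lambda_k(N-s)+\chi_k(N-t)$. This equals $2N-\pos{t-s}$ if $\chi_k=1$, and $2N-\pos{s-t}$ if $\chi_k=0$. The choice $s=t$ attains $2N$.
\end{proof}

\section{Size of exact certification}\label{sec:exact}

\subsection{Optimality of the disjunctive formulation}

\begin{lemma}[Conic fooling bound]\label{lem:fooling}
Let $R$ have a formulation of size $\sigma$. For each $\alpha$ in a finite set $\mathcal A$, let $x^\alpha\in R$, and let $S_\alpha$ be an affine function whose minimum over $R$ is attained and equals zero. Suppose that
\[
S_\alpha(x^\alpha)>0,\qquad S_\alpha(x^\beta)\,S_\beta(x^\alpha)=0\quad(\alpha\ne\beta).
\]
Then $\sigma\ge|\mathcal A|$.
\end{lemma}
\begin{proof}
Fix feasible lifts $w^\alpha=(x^\alpha,z^\alpha)$. Let $\bar w^\alpha$ be the average of the $w^\beta$ with $S_\alpha(x^\beta)=0$. If there are none, let it be a lift of any zero of $S_\alpha$ in $R$. Let $F_{\alpha e}$ be the smallest face of $\mathcal K_e$ containing $\Phi_e(\bar w^\alpha)$. That point lies in the relative interior of $F_{\alpha e}$. The face also contains $\Phi_e(w^\beta)$ whenever $S_\alpha(x^\beta)=0$.

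Suppose that $\Phi_e(w^\alpha)\in F_{\alpha e}$ for every $e$. Then $\bar w^\alpha+\delta(\bar w^\alpha-w^\alpha)$ is feasible for small $\delta>0$, and $S_\alpha$ is negative at its projection. This is impossible, so we may assign each $\alpha$ to a block $e$ with $\Phi_e(w^\alpha)\notin F_{\alpha e}$.

Fix a block $e$ and write its charge as $q^2$. For the indices assigned to $e$, we choose $f_\alpha,g_\alpha\in\R^q$ such that $f_\alpha^\top g_\alpha\ne0$, and $f_\alpha^\top g_\beta=0$ whenever $\Phi_e(w^\beta)\in F_{\alpha e}$.
\begin{itemize}
\item \emph{Cone in $\R^q$, including a linear inequality.} A face is the intersection of the cone with the span of the face. Take $g_\alpha=\Phi_e(w^\alpha)$, and take $f_\alpha$ orthogonal to $F_{\alpha e}$ but not to $g_\alpha$.
\item \emph{Semidefinite cone.} The face consists of the positive semidefinite matrices with range in some subspace $V_\alpha$. Take $g_\alpha$ in the range of $\Phi_e(w^\alpha)$ and outside $V_\alpha$. Take $f_\alpha$ orthogonal to $V_\alpha$ but not to $g_\alpha$.
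\item \emph{Second-order cone.} The face is $\{0\}$ or a ray, and $\Phi_e(w^\alpha)\ne0$. Label $\{0\}$ and the finitely many rays that occur by distinct real numbers. Take $g_\alpha=(1,\xi)$ and $f_\alpha=(\xi',-1)$, where $\xi$ labels the ray through $\Phi_e(w^\alpha)$ and $\xi'$ labels $F_{\alpha e}$.
\end{itemize}
The trace of $(f_\alpha g_\alpha^\top)(f_\beta g_\beta^\top)$ is $(f_\alpha^\top g_\beta)(f_\beta^\top g_\alpha)$, which is nonzero exactly when $\alpha=\beta$. The matrices $f_\alpha g_\alpha^\top$ are therefore linearly independent, and at most $q^2$ indices are assigned to $e$. Summing over the blocks proves the claim.
\end{proof}

\begin{theorem}[Optimal size of exact certification]\label{thm:exact}
Let $K$ be sufficiently large and $2\le B\le K$. Consider instances with at most $K$ options, at most $B$ thresholds, at most three options per group, $\Gamma=1$, and integer data of absolute value at most $K^2$.
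\begin{enumerate}
\item[(i)] For some such instance, every certifying formulation has size $\Omega(K\min\{B,K/\log K\})$.
\item[(ii)] For some such instance, every formulation of $P$ has size $\Omega(BK)$.
\end{enumerate}
Thus \eqref{eq:balas} has optimal order as a formulation of $P$. For $B\le K/\log K$, it also has optimal order among all certifying formulations.
\end{theorem}
\begin{proof}
For (i), let $R$ be certifying for the integral variant. For (ii), let $R=P$ for the fractional variant. In both cases $R$ contains all points $x^{k,s}$, and every $S_{\chi,t}$ is nonnegative on $R$ and vanishes at $x^{k,t}$.

For a stage $k$ and $1\le t\le N$, put $\alpha=(k,t)$. Let $x^\alpha:=x^{k,t-1}$, and let $S_\alpha:=S_{\chi,t}$, where $\chi$ has a single one in position $k$. For $\beta=(k',t')$, identity \eqref{eq:slack} gives
\begin{equation}\label{eq:pattern}
S_\alpha(x^\beta)=
\begin{cases}
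\pos{t-t'+1}&\text{if }k=k',\\
\pos{t'-t-1}&\text{if }k\ne k'.
\end{cases}
\end{equation}
In particular $S_\alpha(x^\alpha)=1$. Let $\alpha\ne\beta$, and assume by symmetry that $t\le t'$. If $k=k'$, then $t<t'$ and $S_\alpha(x^\beta)=0$. If $k\ne k'$, then $S_\beta(x^\alpha)=\pos{t-t'-1}=0$. By Lemma~\ref{lem:fooling}, the size is at least $mN$.

For (i), take the largest $N=2^\ell-1\le K/4$. For (ii), take $N=\lfloor K/4\rfloor$ and $\ell=1$. In both cases take $m=\min\{B-1,\lfloor K/(6\ell+6)\rfloor\}$. The instance has at most $K$ options, its data are bounded by $b_m\le K^2$, and $mN$ has the stated order.
\end{proof}

The choice $\Gamma=1$ is not special. Adding $\Gamma-1$ one-option groups with $a=d=b_m$ leaves all costs and capacities unchanged under budget $\Gamma$.

A fooling set of a $d$-dimensional polytope has at most $(d+1)^2$ elements \citep{FKPT13}. \citet{FHLT15} construct signed fooling-set matrices of size quadratic in their rank and sketch a transfer to polytopes. Pattern \eqref{eq:pattern} is an explicit nonnegative example: in the fractional variant with $m=N$, it has $N^2$ elements, and $P$ has dimension at most $5N$.

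\subsection{Consequence for interval search}

An \emph{interval scheme} of size $\sigma$ assigns to each index interval $I$ a set $R(I)$ with a formulation of size at most $\sigma$. We require that $R(I)$ contain every selection in $\bigcup_{k\in I}P_k$, and that $R(I')\subseteq R(I)$ whenever $I'\subseteq I$. Call $I$ \emph{settled} for $v$ if $|I|=1$ or $\sup_{x\in R(I)}v^\top x\le M(v)$. A search that certifies $M(v)$ with zero tolerance ends with a cover of the thresholds by settled intervals, whatever splitting rule it uses.

\begin{corollary}[Unavoidable splitting]\label{cor:search}
Fix an interval scheme of size $\sigma$ for the integral variant, and put $\kappa:=\max\{2,\lceil2\sigma/N\rceil\}$. For some objective, every cover of the thresholds by settled intervals has at least $\frac12\lfloor m/\kappa\rfloor$ members. On the instances of Theorem~\ref{thm:exact}(i), a scheme of size $O(K)$ therefore needs a number of intervals proportional to the number of thresholds.
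\end{corollary}
\begin{proof}
Form $\lfloor m/\kappa\rfloor$ disjoint runs of $\kappa$ consecutive stages. Consider the $\kappa N$ objectives $v^{\chi,t}$ in which $\chi$ is the indicator of a residue class modulo $\kappa$. Within one run $J$, each such $\chi$ has a single one. The slacks at the points of that run therefore follow \eqref{eq:pattern}. By Lemma~\ref{lem:fooling} applied to $R(J)$, the run is settled for at most $\sigma\le\kappa N/2$ of these objectives.

Averaging gives one objective for which at least half of the runs are unsettled. By nestedness, no settled interval contains an unsettled run. The member of a cover that contains the first index of such a run must therefore end inside the run. Distinct unsettled runs thus give distinct members.
\end{proof}

The group-clique LP of \citet{BGK23}, as specialized by \citet{ShaoB}, is an interval scheme of size $O(K)$. Let $\underline\theta$ and $\overline\theta$ be the end thresholds of $I$. After its group variables are eliminated, that LP imposes the group simplices and requires, for some $\theta\in[\underline\theta,\overline\theta]$,
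\[
\Gamma\theta+\sum_i\max\Big\{\sum_j\pos{d_{ij}-\overline\theta}x_{ij},\ \sum_j\max\{d_{ij},\underline\theta\}x_{ij}-\theta\Big\}\le\sum_{i,j}a_{ij}x_{ij}.
\]
For a selection this is the constraint at threshold $\theta$. Enlarging the interval only relaxes it.

\subsection{Two-option groups}

With two options per group, the model is a single Bertsimas--Sim row in binary variables whose nominal coefficients may have either sign. The lower bound persists in this case.

\begin{proposition}[One robust row in binary variables]\label{prop:binary}
The size bound of Theorem~\ref{thm:exact}(i) also holds for instances with two options per group and $\Gamma=O(\log K)$.
\end{proposition}
\begin{proof}
Keep the shared groups and the weights of the integral variant. Set $b_k:=7Nk$ and $\Gamma:=\ell+1$. Stage $k$ now has $\ell+2$ groups, each with an \emph{off} option $(0,0)$ and an \emph{on} option of deviation $b_{k+1}$. The on options have $a=7N-\omega_p$ for $p=1,\ldots,\ell$, and $a=4N$ in two extra groups. These numbers sum to $7N(\ell+1)$.

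At $b_h$, the zero-cost options are on in the stages before $h$ and off in the other stages. Hence $C(b_h)=N$. The first $\ell$ on options of stage $h$ cost $\omega_1,\ldots,\omega_\ell$. Every other stage option of positive cost costs at least $3N$.

Put $\mu_k:=\chi_k(N-t)$, again with $\chi_m=0$. Give the first $\ell$ on options of stage $k$ the values $\lambda_k\omega_p$. Give one extra on option the value $\mu_{k+1}-\mu_k-\lambda_kN\in[-2N,0]$, and give all remaining stage options value zero. The on values of stage $k$ sum to $\mu_{k+1}-\mu_k$. Values within a group differ by at most $2N$, so options of cost at least $3N$ do not affect \eqref{eq:dual}. Thus
\[
D(\lambda_h,b_h)=\lambda_hN+\chi_ht+\mu_h-\mu_0=2N-\mu_0 .
\]
Let $x^{k,s}$ use the shared groups $1,\ldots,s$. Let it be on in all stages before $k$ and in groups of stage $k$ whose weights $\omega_p$ sum to $N-s$, and off elsewhere. This selection lies in $P_k$, and its value is that in Proposition~\ref{prop:slack} minus $\mu_0$. Hence \eqref{eq:slack} holds again. Adding $2N$ to every option value makes the objective nonnegative and preserves these slacks. The instance has $2N+2m(\ell+2)\le2N+3m(\ell+1)$ options, so the proof of Theorem~\ref{thm:exact}(i) applies.
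\end{proof}

\section{Certification with a tolerance}\label{sec:tolerance}

\subsection{A polynomial lower bound in the tolerance}

A positive tolerance removes the zeros from the slack matrix, so Lemma~\ref{lem:fooling} no longer applies. We use all vectors $\chi$ instead, and show that one inequality can be sensitive to only a few of their coordinates.

\begin{theorem}[Cost of a small tolerance]\label{thm:tolerance}
In the integral variant, let $N\ge7$ and $0\le\varepsilon\le\frac12N^{-3/2}$. Then every $\varepsilon$-certifying linear formulation has size $\Omega(mN/\log^4N)$.

Consequently, if $H:=\min\{K,\varepsilon^{-2/3}\}$ is sufficiently large, some instance with at most $K$ options requires $\varepsilon$-certifying linear formulations of size $\Omega(KH/\log^5H)$.
\end{theorem}
\begin{proof}
Put $\eta:=2N\varepsilon$, so that $\eta\le N^{-1/2}\le\frac12$. Each function $S_{\chi,t}+\eta$ is nonnegative on $R$. By Farkas' lemma, on feasible lifts it equals a nonnegative constant plus a nonnegative combination of the inequality slacks. Evaluating at fixed lifts of the points $x^{k,t'-1}$ gives
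\begin{equation}\label{eq:factor}
S_{\chi,t}(x^{k,t'-1})+\eta=\sum_{e=1}^{r}f_e(\chi,t)\,g_e(k,t')\qquad(1\le t,t'\le N),
\end{equation}
where $f_e,g_e\ge0$ and $r$ is the size plus one. The left side is at most $2N$, and it equals $\chi_k+\eta$ when $t'=t$.

Let $\chi$ be uniformly random. For one term of \eqref{eq:factor}, with the index $e$ suppressed, define
\[
F(t):=\E f(\chi,t),\qquad F_k(t):=\E[\chi_kf(\chi,t)],\qquad w(k,t):=F(t)\,g(k,t).
\]
Let $\mathcal D(t)$ be the set of stages $k$ with $F_k(t)\notin[\frac13F(t),\frac23F(t)]$. Call the pair $(k,t)$ \emph{high} if $F_k(t)>\frac23F(t)$. Let $W$ be the sum of the weights $w(k,t)$ over all high pairs.

\emph{Step 1: the high pairs carry large total weight.}
For every $(k,t)$, taking expectations in \eqref{eq:factor} gives
\[
\sum_e\big(2F_k(t)-F(t)\big)g(k,t)=\tfrac12,\qquad
\sum_e\big(F(t)-F_k(t)\big)g(k,t)=\tfrac\eta2 .
\]
If $(k,t)$ is not high for a term, then $2F_k-F\le F-F_k$. If it is high, then $2F_k-F\le F$. The terms for which $(k,t)$ is high therefore give it total weight at least $\frac12-\frac\eta2\ge\frac14$. Hence
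\begin{equation}\label{eq:total}
\sum_eW_e\ge mN/4 .
\end{equation}

\emph{Step 2: terms sensitive to many stages have small weight.}
Fix a term and a $t$ with $F(t)>0$. The distribution of $\chi$ proportional to $f(\cdot,t)$ has relative entropy at most $\ln(\max_\chi f(\chi,t)/F(t))$ with respect to the uniform distribution. This relative entropy is at least the sum of those of the marginals. By Pinsker's inequality, each stage in $\mathcal D(t)$ contributes at least $2(1/6)^2=1/18$. Since $f(\chi,t)g(k,t)\le2$ for all $\chi$, we obtain
\begin{equation}\label{eq:entropy}
w(k,t)\le2\exp(-|\mathcal D(t)|/18).
\end{equation}
Put $\Lambda:=\lceil36\ln N\rceil$. For $y>\Lambda$ we have $2y\exp(-y/18)\le27/N$. Discard the high pairs with $|\mathcal D(t)|>\Lambda$, which removes weight at most $27$. Then discard the high pairs with $w(k,t)<1/N$, which removes weight at most $\Lambda$.

\emph{Step 3: extraction of comparable pairs.}
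Choose a random set $Z$ of stages, including each stage independently with probability $1/\Lambda$. Keep a remaining high pair $(k,t)$ if $\mathcal D(t)\cap Z=\{k\}$. This has probability at least $1/(3\Lambda)$, so some $Z$ keeps at least that fraction of the remaining weight. Fix such a $Z$. The kept pairs have distinct values of $t$.

Let $(k,t)$ and $(k',t')$ be kept. Either $k'=k$ or $k'\notin\mathcal D(t)$, and in both cases
\begin{equation}\label{eq:cross}
F_{k'}(t)\ge F(t)/3 .
\end{equation}
Moreover, $F(t)/F(t')=F(t)g(k',t')/w(k',t')\le2N^2$. The kept pairs thus split into $O(\log N)$ classes, in each of which $F$ varies by a factor of at most two. List the heaviest class as $(k_1,t_1),\ldots,(k_p,t_p)$ with $t_1<\cdots<t_p$ and weights $w_1,\ldots,w_p$. Since $w_1\le2$ by \eqref{eq:entropy},
\begin{equation}\label{eq:W}
W\le O(\log^2N)\Big(1+\sum_{j\ge2}w_j\Big).
\end{equation}

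\emph{Step 4: several pairs in one term use up the tolerance.}
If $t<t'$ and $\chi_k=1$, the left side of \eqref{eq:factor} is $\eta$. Hence
\begin{equation}\label{eq:error}
\sum_eF_k(t)\,g(k,t')=\eta/2\qquad(t<t').
\end{equation}
For $i<j$, inequality \eqref{eq:cross} gives $F_{k_j}(t_i)\,g(k_j,t_j)\ge w_j/6$. By \eqref{eq:error}, it follows that $w_j\le3\eta$ for $j\ge2$. It also follows that
\[
Y:=\sum_k\sum_{t<t'}F_k(t)\,g(k,t')\ \ge\ \frac16\sum_j(j-1)w_j .
\]
Consequently,
\[
\Big(\sum_{j\ge2}w_j\Big)^2\le2\sum_{j\ge2}w_j\sum_{i=2}^jw_i\le6\eta\sum_j(j-1)w_j\le36\,\eta Y .
\]
Equation \eqref{eq:error} gives $\sum_eY_e\le mN^2\eta/4$. By the Cauchy--Schwarz inequality,
\[
\sum_e6\sqrt{\eta Y_e}\le3\eta N\sqrt{rm}\le3\sqrt{rmN}.
\]
Together with \eqref{eq:total} and \eqref{eq:W}, this yields
\[
mN/4\le O(\log^2N)\big(r+3\sqrt{rmN}\big),
\]
and hence $r=\Omega(mN/\log^4N)$.

For the second claim, take the largest $N=2^\ell-1\le H/4$ and $m=\lfloor K/(6\ell+6)\rfloor$. Then $\varepsilon N^{3/2}\le1/8$, and the instance has at most $K$ options.
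\end{proof}

\subsection{A nearly linear formulation}

Formulation \eqref{eq:balas} gives every threshold its own copy of every option. The formulation below gives a threshold only approximate counts of the groups at each cost level. The option variables are shared over ranges of thresholds, and the following system links them to the counts.

\begin{lemma}[Sorting system; after \citealp{Goe15}]\label{lem:sort}
For $z,\hat z\in\R^g$ there is a linear system, written $z\preceq\hat z$, with $O(g\log(g+1))$ inequalities and auxiliary variables and with the following properties.
\begin{enumerate}
\item[(a)] It is satisfiable if the nonincreasing rearrangement of $z$ is at most $\hat z$.
\item[(b)] If it is satisfiable, $\hat z$ is nonincreasing, and $h\ge0$, then $h^\top z\le\sum_ph_{[p]}\hat z_p$, where $h_{[1]}\ge\cdots\ge h_{[g]}$ are the sorted entries of $h$.
\end{enumerate}
\end{lemma}
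\begin{proof}
Feed $z$ into a sorting network with $O(g\log(g+1))$ comparators \citep{AKS83}. For a comparator with inputs $(\alpha,\beta)$ and outputs $(\alpha',\beta')$, impose $\alpha'+\beta'=\alpha+\beta$, $\alpha'\ge\alpha$, and $\alpha'\ge\beta$. Require the final output to be at most $\hat z$. Running the network proves (a). In any solution, $(\alpha,\beta)$ is a convex combination of $(\alpha',\beta')$ and $(\beta',\alpha')$. Hence $z$ is a convex combination of permutations of the output, and the rearrangement inequality gives (b).
\end{proof}

Assume now that the data are integers with $|a_{ij}|,d_{ij}\le A$, where $A,K\ge2$, and let $0<\varepsilon\le1$. Put $\rho:=1+\varepsilon/3$, so that $\rho^2\le1+\varepsilon$.

\paragraph{Levels.}
All costs $c_{ij}(b_k)$ are integers in $[0,3A]$. Set $\tau_0:=0$ and $\tau_t:=\rho^{t-1}$ for $t=1,\ldots,T$, where $T=O(\varepsilon^{-1}\log A)$ is the first index with $\tau_T\ge3A$. Put $\delta_t:=\tau_t-\tau_{t-1}$. The \emph{level} of an option at $b_k$ is the least $t$ with $c_{ij}(b_k)\le\tau_t$, and its \emph{rounded cost} is this $\tau_t$. Rounding increases a cost by a factor of at most $\rho$.

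Let $\mathcal Q$ consist of zero and the integer parts of $1,\rho,\rho^2,\ldots$, up to the first power that is at least $n$. Then $|\mathcal Q|=O(\varepsilon^{-1}\log K)$. Rounding an integer in $[0,n]$ up to $\mathcal Q$ also increases it by a factor of at most $\rho$.

\paragraph{Threshold ranges.}
The baseline $r_i^*$ has slopes in $\{0,1\}$, while $r_{ij}$ has slope $1$ before $d_{ij}$ and slope $0$ after it. Hence $c_{ij}$ is first nonincreasing and then nondecreasing. The level of an option therefore changes at most $2T$ times, and the set $I_{ijt}:=\{k\in\mathcal F:c_{ij}(b_k)\le\tau_t\}$ is contiguous in $\mathcal F$.

Build a balanced binary tree on the ordered set $\mathcal F$, and identify each node with its set of leaves. Let $\mathcal W_{ijt}$ consist of the maximal nodes contained in $I_{ijt}$; there are $O(\log K)$ of them. Let $\mathcal U_i$ consist of the maximal nodes on which every option of group $i$ has constant level. These nodes partition $\mathcal F$. The parent of each nonroot member contains a level change, so $|\mathcal U_i|=O(T|J_i|\log K)$. Put $G_u:=\{i:u\in\mathcal U_i\}$. For each $k\in\mathcal F$, the sets $G_u$ with $u\ni k$ partition the groups.

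\paragraph{The formulation.}
We use the following nonnegative variables:
\begin{itemize}
\item $y_k$ for $k\in\mathcal F$, which chooses a threshold;
\item $\phi_{ijtw}$ for $0\le t\le T$ and $w\in\mathcal W_{ijt}$, which chooses an option and its level;
\item $\psi_{iutw}$ for $0\le t\le T$, $u\in\mathcal U_i$, and nodes $w\supseteq u$, which passes that choice to $u$;
\item $\pi_{kutq}$ for $1\le t\le T$, nodes $u\ni k$, and $q\in\mathcal Q$, which allows $q$ groups of $G_u$ to have level at least $t$ at threshold $b_k$.
\end{itemize}
All sums below range over existing variables. The constraints are
\begin{gather}
\sum_ky_k=1,\quad x_{ij}=\sum_{t,w}\phi_{ijtw},\quad
\sum_j\phi_{ijtw}=\sum_u\psi_{iutw},\quad
\sum_{t,w}\psi_{iutw}=\sum_{k\in u}y_k,\label{eq:route}\\
\sum_q\pi_{kutq}=y_k,\qquad
\sum_{u,t,q}\delta_t\,q\,\pi_{kutq}\le\rho^2C(b_k)\,y_k,\label{eq:count}\\
z^{ut}\preceq\hat z^{ut}\qquad(G_u\ne\varnothing,\ 1\le t\le T).\label{eq:link}
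\end{gather}
The last equation of \eqref{eq:route} is imposed for $u\in\mathcal U_i$. The vectors in \eqref{eq:link} are
\[
z^{ut}_i:=\sum_{t'\ge t}\sum_w\psi_{iut'w}\quad(i\in G_u),\qquad
\hat z^{ut}_p:=\sum_{k\in u}\sum_{q\ge p}\pi_{kutq}\quad(1\le p\le|G_u|).
\]

\begin{theorem}[Nearly linear certification]\label{thm:compact}
The system \eqref{eq:route}--\eqref{eq:link} is $\varepsilon$-certifying. It has
\[
O\big(K\varepsilon^{-2}\log^2K\,\log^2A\big)
\]
variables and inequalities, for every budget $\Gamma$ and all group sizes.
\end{theorem}
\begin{proof}
\emph{Size.} We have $\sum_u|G_u|=\sum_i|\mathcal U_i|=O(KT\log K)$. The variables $\psi$ and the sorting systems therefore each contribute $O(KT^2\log^2K)$. There are $O(KT\log K)$ variables $\phi$ and $O(BT|\mathcal Q|\log K)$ variables $\pi$. Since $B\le K+1$, the bound follows.

\emph{Validity.} Let $x$ be a selection in $P_k$, and set $y_k=1$. In group $i$, let $j$ be the chosen option, let $t$ be its level at $b_k$, and let $u\in\mathcal U_i$ contain $k$. Then $u\subseteq I_{ijt}$, so $u$ lies in some $w\in\mathcal W_{ijt}$. Set $\phi_{ijtw}=\psi_{iutw}=1$.

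For $u\ni k$ and $t\ge1$, let $n_{ut}$ count the groups of $G_u$ whose chosen option has level at least $t$. Set $\pi_{kutq}=1$ for the least $q\in\mathcal Q$ with $q\ge n_{ut}$. Set all other entries of $y,\phi,\psi,\pi$ to zero. The equations hold, and \eqref{eq:link} holds by Lemma~\ref{lem:sort}(a). The sum $\sum_{u,t}\delta_tn_{ut}$ is the total rounded cost of $x$, which is at most $\rho C(b_k)$. Rounding the counts adds a factor of at most $\rho$, so \eqref{eq:count} holds.

\emph{Strength.} Fix $v\ge0$ and a solution of the system. For $u\in\mathcal U_i$, let $V_{iu}(\tau)$ be the largest value of a mixture of options of group $i$ whose rounded cost on $u$ is at most $\tau$. This function is concave and nondecreasing on $[0,\infty)$. Put $h_{iut}:=V_{iu}(\tau_t)-V_{iu}(\tau_{t-1})\ge0$.

If $w\in\mathcal W_{ijt}$ and $u\subseteq w$, then $v_{ij}\le V_{iu}(\tau_t)$. Hence \eqref{eq:route} gives
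\begin{equation}\label{eq:value}
v^\top x\le\sum_{i,u,t,w}V_{iu}(\tau_t)\psi_{iutw}
=\sum_i\sum_{u\in\mathcal U_i}\Big(V_{iu}(0)\sum_{k\in u}y_k+\sum_{t\ge1}h_{iut}z_i^{ut}\Big).
\end{equation}
Rank each $G_u$ by nonincreasing $h_{iut}$, and let $p(i,u,t)$ be the rank of $i$. For $y_k>0$, let $u=u(i,k)$ be the member of $\mathcal U_i$ that contains $k$, and define
\[
\zeta^k_{it}:=\frac1{y_k}\sum_{q\ge p(i,u,t)}\pi_{kutq}\in[0,1],\qquad
\gamma_i^k:=\sum_{t\ge1}\delta_t\zeta^k_{it}.
\]
Each $\hat z^{ut}$ is nonincreasing. Applying Lemma~\ref{lem:sort}(b) to \eqref{eq:value} gives, with $u=u(i,k)$,
\[
v^\top x\le\sum_{k:\,y_k>0}y_k\sum_i\Big(V_{iu}(0)+\sum_{t\ge1}h_{iut}\zeta^k_{it}\Big)
\le\sum_{k:\,y_k>0}y_k\sum_iV_{iu}(\gamma^k_i).
\]
For the second inequality, note that the slopes $h_{iut}/\delta_t$ are nonincreasing in $t$. For given $\gamma_i^k$, the expression in parentheses is thus largest when the $\zeta^k_{it}$ are filled in order of $t$. It then equals the linear interpolation of the concave function $V_{iu}$ at $\gamma_i^k$.

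At most $q$ groups of $G_u$ have rank at most $q$, so \eqref{eq:count} gives $\sum_i\gamma_i^k\le\rho^2C(b_k)$. The mixtures that attain the values $V_{iu}(\gamma_i^k)$ therefore form a point of true cost at most $\rho^2C(b_k)$ at $b_k$. Combine this point, with weight $\rho^{-2}$, with a selection of cost zero. The result lies in $P_k$. Since $v\ge0$, it follows that $\sum_iV_{iu}(\gamma_i^k)\le\rho^2M(v)$. Averaging over $k$ gives $v^\top x\le(1+\varepsilon)M(v)$.
\end{proof}

\section{Scope and limitations}\label{sec:scope}

The lower bounds are worst-case statements about formulations chosen before the objective. They do not bound the running time of an algorithm that sees the objective, and they are consistent with the small interval counts observed by \citet{ShaoB}. Semidefinite blocks are charged by their number of entries, so Theorem~\ref{thm:exact} does not exclude a single matrix inequality of order $O(K)$. Theorem~\ref{thm:tolerance} covers linear formulations only. Theorem~\ref{thm:compact} is an asymptotic result, and we have not tested the formulation computationally.

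Three questions are not resolved here. The exponents $2/3$ and $2$ of $1/\varepsilon$ do not match. For $B>K/\log K$, a factor of up to $\log K$ separates the bounds for certifying formulations that do not contain $P$. Finally, Proposition~\ref{prop:binary} uses nominal coefficients of both signs, so it does not cover the robust binary knapsack with nonnegative weights.

\section{Conclusion}\label{sec:conclusion}

The threshold family can be evaluated in nearly linear time for one multiplier, but its convex hull has worst-case formulation size $\Theta(BK)$. Stronger cuts and conic constraints save at most a logarithmic factor, and nested interval relaxations of linear size may have to be split down to intervals of constant average length. For polynomially bounded integer data, a fixed relative tolerance reduces the size to $K$ times a power of $\log K$, whereas a tolerance of order $K^{-3/2}$ already forces a linear formulation to be nearly quadratic.

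\begin{thebibliography}{99}
\footnotesize

\bibitem[Ajtai et~al.(1983)]{AKS83}
Ajtai, M., Koml\'os, J., and Szemer\'edi, E. (1983). Sorting in $c\log n$ parallel steps. \emph{Combinatorica}, 3, 1--19.

\bibitem[Atamt\"urk(2006)]{Ata06}
Atamt\"urk, A. (2006). Strong formulations of robust mixed 0--1 programming. \emph{Mathematical Programming}, 108, 235--250.

\bibitem[Balas(1998)]{Balas98}
Balas, E. (1998). Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Applied Mathematics}, 89, 3--44.

\bibitem[Bertsimas and Sim(2003)]{BS03}
Bertsimas, D. and Sim, M. (2003). Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98, 49--71.

\bibitem[Bertsimas and Sim(2004)]{BS04}
Bertsimas, D. and Sim, M. (2004). The price of robustness. \emph{Operations Research}, 52, 35--53.

\bibitem[Bienstock(2008)]{Bie08}
Bienstock, D. (2008). Approximate formulations for 0-1 knapsack sets. \emph{Operations Research Letters}, 36, 317--320.

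\bibitem[Braun et~al.(2015)]{BFPS15}
Braun, G., Fiorini, S., Pokutta, S., and Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). \emph{Mathematics of Operations Research}, 40, 756--772.

\bibitem[B\"using et~al.(2023)]{BGK23}
B\"using, C., Gersing, T., and Koster, A.~M.~C.~A. (2023). A branch and bound algorithm for robust binary optimization with budget uncertainty. \emph{Mathematical Programming Computation}, 15, 269--326.

\bibitem[Conforti et~al.(2020)]{CDF20}
Conforti, M., Di Summa, M., and Faenza, Y. (2020). Balas formulation for the union of polytopes is optimal. \emph{Mathematical Programming}, 180, 311--326.

\bibitem[Dietzfelbinger et~al.(1996)]{DHS96}
Dietzfelbinger, M., Hromkovi\v{c}, J., and Schnitger, G. (1996). A comparison of two lower-bound methods for communication complexity. \emph{Theoretical Computer Science}, 168, 39--51.

\bibitem[Fiorini et~al.(2013)]{FKPT13}
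Fiorini, S., Kaibel, V., Pashkovich, K., and Theis, D.~O. (2013). Combinatorial bounds on nonnegative rank and extended formulations. \emph{Discrete Mathematics}, 313, 67--83.

\bibitem[Friesen et~al.(2015)]{FHLT15}
Friesen, M., Hamed, A., Lee, T., and Theis, D.~O. (2015). Fooling-sets and rank. \emph{European Journal of Combinatorics}, 48, 143--153. arXiv:1208.2920.

\bibitem[Goemans(2015)]{Goe15}
Goemans, M.~X. (2015). Smallest compact formulation for the permutahedron. \emph{Mathematical Programming}, 153, 5--11.

\bibitem[Gouveia et~al.(2013)]{GPT13}
Gouveia, J., Parrilo, P.~A., and Thomas, R.~R. (2013). Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38, 248--264.

\bibitem[Impagliazzo et~al.(2014)]{IMR14}
Impagliazzo, R., Moore, C., and Russell, A. (2014). An entropic proof of Chang's inequality. \emph{SIAM Journal on Discrete Mathematics}, 28, 173--176.

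\bibitem[Joung et~al.(2023)]{JOL23}
Joung, S., Oh, S., and Lee, K. (2023). Comparative analysis of linear programming relaxations for the robust knapsack problem. \emph{Annals of Operations Research}, 323, 65--78.

\bibitem[Joung and Park(2021)]{JP21}
Joung, S. and Park, K. (2021). Robust mixed 0--1 programming and submodularity. \emph{INFORMS Journal on Optimization}, 3, 183--199.

\bibitem[Kaibel and Pashkovich(2011)]{KP11}
Kaibel, V. and Pashkovich, K. (2011). Constructing extended formulations from reflection relations. In \emph{Integer Programming and Combinatorial Optimization}, LNCS 6655, 287--300.

\bibitem[Lee and Theis(2012)]{LT12}
Lee, T. and Theis, D.~O. (2012). Support-based lower bounds for the positive semidefinite rank of nonnegative matrices. arXiv:1203.3961.

\bibitem[Pokutta and Van Vyve(2013)]{PV13}
Pokutta, S. and Van Vyve, M. (2013). A note on the extension complexity of the knapsack polytope. \emph{Operations Research Letters}, 41, 347--350.

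\bibitem[Shao(2026a)]{ShaoA}
Shao, Z.~Y.~E. (2026a). A certifying MCKP framework for $\Gamma$-robust discrete pricing. arXiv:2603.18653.

\bibitem[Shao(2026b)]{ShaoB}
Shao, Z.~Y.~E. (2026b). Simultaneous group-envelope bounds for $\Gamma$-robust multiple-choice knapsack problems. arXiv:2608.08861.

\bibitem[Yannakakis(1991)]{Yan91}
Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. \emph{Journal of Computer and System Sciences}, 43, 441--466.

\end{thebibliography}
\end{document}
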